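\documentclass[a4paper,10pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\coal}{\mathfrak{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pos}{\mathcal{P}}

\begin{document}
\begin{frontmatter}

\title{Slide Independence and Scoring Rules in Social Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Slide independence requires that the comparison of two individuals does not
change when a family of coalitions in which they appear equally often moves
between equivalence classes. So far, it has been used together with axioms that
single out one solution. This study determines what it implies together with
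neutrality alone. For $n$ individuals, we prove that every social ranking
solution (with transitive output) satisfying these two axioms coincides with a
scoring rule on all but a fraction $O(n^{8}2^{-n/4})$ of all coalitional
rankings. The scores may depend on the number of equivalence classes. Every
scoring rule satisfies both axioms, so this is an asymptotic characterization
that uses no consistency, continuity, or monotonicity axiom. For $n\geq4$ and at
most $2^{n-2}$ classes, we also bound the error at every ranking. For $n\geq5$,
the characterization is exact for at most three classes and is not exact for
four.
\end{abstract}

\begin{keyword}
Social ranking solution\sep Slide independence\sep Scoring rule\sep
Banzhaf value
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{section:introduction}

An independence axiom declares a part of the input irrelevant to a comparison.
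It has been known since Arrow \cite{Arrow} that such a declaration, combined with
transitivity, can restrict a rule far more than its wording suggests. This study
shows that this happens for \textit{slide independence} (SI) in social ranking.

A \textit{social ranking solution} (SRS) turns a ranking of coalitions into a
ranking of individuals \cite{MO}. Suzuki, Aleandri, and Moretti introduced SI in
\cite{Mill}. In \cite{SAM}, they used it to characterize \textit{plurality}, and
used a stronger version to characterize the \textit{lexicographic excellence
solution} (lex-cel) of \cite{BLM}. They also noted that SI resembles Young's
cancellation property \cite{Young74}. Table \ref{table:literature} lists the
closest results.

\begin{table}[h]
\centering
\caption{Related characterizations}\label{table:literature}
{\small
\begin{tabular}{|c|c|c|}
\hline
lex-cel \cite{SAM} & WIVIP, IWS, and \textbf{SSI} & \\\hline
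plurality \cite{SAM} & NT, WIVIP, TO, and \textbf{SI} & \\\hline
plurality \cite{Mill} & STAG, DMON, and \textbf{SI} & *set of winners\\\hline
Borda \cite{SMR} & NT, ECON, DCONT, IPP, and CU & *repeated coalitions\\\hline
\end{tabular}}
\par\vspace{5pt}
{\footnotesize NT: neutrality; SSI: strong SI; IWS: independence from the worst
set; TO: tops-only; WIVIP: a unanimity condition for two classes; STAG: strong
top agreement; DMON: downward monotonicity; ECON: equi-size consistency; DCONT:
discrete continuity; IPP: independence of perfunctory participation; CU:
closeness to unanimity. Only NT and SI are used below.}
\end{table}

Each solution in Table \ref{table:literature} is a \textit{scoring rule}: it
gives a number to each equivalence class and ranks individuals by the total over
their coalitions. Each characterization, however, contains axioms that select
the particular scores. This leaves open whether SI itself is responsible for the
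additive form.

In voting, Smith \cite{Smith} and Young \cite{Young75} derived the additive form
from a consistency axiom on electorates of unbounded size. Consistency has also
been studied for SRSs, in models where the coalitions can vary or be repeated
\cite{Consistencies,SMR}. In the standard model, there is just one copy of each
coalition, so their method is unavailable. Moreover, translation-invariant
orders on finite sets need not be additive \cite{KPS,SS} (see also
\cite{Beluhov}).

Our main contribution is that, nevertheless, NT and SI force an SRS to be a
scoring rule at almost every coalitional ranking as the number $n$ of individuals
grows (Theorem \ref{theorem:main}). At these rankings, the two rules give the same
weak order of all individuals, including ties. Equivalently, the SRS chooses a
cardinal scale for the classes and ranks individuals by their Banzhaf values.
Table \ref{table:overview} summarizes our results.

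\begin{table}[h]
\centering
\caption{Consequences of NT and SI ($l$ is the number of classes)}
\label{table:overview}
{\small
\begin{tabular}{|c|c|p{5.3cm}|}
\hline
Theorem \ref{theorem:main} & all rankings &
a scoring rule, except on a fraction $O(n^{8}2^{-n/4})$\\\hline
Theorem \ref{theorem:margin} & $n\geq4$, $2\leq l\leq2^{n-2}$ &
total indifference, or every score gap of at least $4n$ is respected (scores
ranging from $0$ to $1$)\\\hline
Theorem \ref{theorem:exact} (i) & $n\geq4$, $l\leq3$ &
exactly a scoring rule\\\hline
Theorem \ref{theorem:exact} (ii) & $n\geq5$, $4\leq l\leq2^{n-1}$ &
not necessarily a scoring rule\\\hline
\end{tabular}}
\end{table}

\begin{remark}
The threshold between three and four in Theorem \ref{theorem:exact}, and the use
of Farey fractions, are due to Sertel and Slinko \cite{SS} for linear orders on
multisets of a fixed size. We adapt them to the orders that arise here. The
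proofs of Theorems \ref{theorem:main} and \ref{theorem:margin} borrow the halving
argument for approximately convex functions \cite{HU}, the blowing-up method
\cite{AGK}, and the separation of large and small weights of a threshold function
\cite{Servedio}.
\end{remark}

Section \ref{section:model} gives the definitions and reduces an SRS to a
function of integer vectors. Section \ref{section:results} contains the theorems,
and Section \ref{section:conclusion} gives concluding remarks.

\section{Model}\label{section:model}

Let $X=\{1,\dots,n\}$ with $n\geq3$, $\coal:=2^X$, $N:=2^n$, and
$[l]:=\{1,\dots,l\}$. The set of weak orders (complete and transitive relations)
on a set $A$ is $\mathcal{R}(A)$. A \textit{coalitional ranking}
$\succsim\in\mathcal{R}(\coal)$ is written
$\succsim:\Sigma_1\succ\cdots\succ\Sigma_l$, where the $\Sigma_k$ are its nonempty
equivalence classes. For $\Delta\subseteq\coal$, let
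$\Delta[x]:=\{S\in\Delta\mid x\in S\}$, and let
$\theta_\succsim(x):=(|\Sigma_1[x]|,\dots,|\Sigma_l[x]|)$.

\begin{definition}
An \textit{SRS} is a function $R:\mathcal{R}(\coal)\to\mathcal{R}(X)$. Its value
at $\succsim$ is $R_\succsim$, with strict part $P_\succsim$ and indifference part
$I_\succsim$.
\end{definition}

\begin{definition}
$R$ satisfies \textit{NT} if
$xR_\succsim y\iff\pi(x)R_{\succsim_\pi}\pi(y)$ for all $\succsim$, all $x,y$, and
all permutations $\pi$ of $X$, where
$\succsim_\pi:=\{(\pi(S),\pi(T))\mid S\succsim T\}$.
\end{definition}

\begin{definition}
$R$ satisfies \textit{SI} if $R_\succsim$ and $R_{\succsim'}$ agree on $\{x,y\}$
whenever $\succsim'$ is obtained from
$\succsim:\Sigma_1\succ\cdots\succ\Sigma_l$ by moving a family
$\Delta\subsetneq\Sigma_{k_1}$ with $|\Delta[x]|=|\Delta[y]|$ into a class
$\Sigma_{k_2}$. We call such a move a \textit{slide}.
\end{definition}

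\begin{definition}
A \textit{scoring rule} $R^w$ is given by a vector $w\in\mathbb{R}^l$ for each
$l\in[N]$. At a ranking with $l$ classes, let
$s^w_\succsim(x):=\ip{w}{\theta_\succsim(x)}$ and
$xR^w_\succsim y\iff s^w_\succsim(x)\geq s^w_\succsim(y)$.
\end{definition}

Every scoring rule satisfies NT and SI. Neither axiom says that higher classes
are better, so we do not require $w$ to be decreasing. For the same reason, we
may renumber the classes in our proofs.

\begin{example}
Plurality has $w=(1,0,\dots,0)$, lex-cel has $w_k=N^{-k}$, its dual has
$w_k=-N^k$, and the Borda rule has $w_k=l-k$. In the game that gives worth $w_k$
to the coalitions of $\Sigma_k$, the Banzhaf values of $x$ and $y$ differ by
$2^{2-n}(s^w_\succsim(x)-s^w_\succsim(y))$. Hence, $R^w$ is the Banzhaf ranking of
this game, as observed for Borda scores in \cite{SMR}.
\end{example}

Fix $l$. We identify a ranking with $l$ classes with the surjection
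$c:\coal\to[l]$ that sends $\Sigma_k$ to $k$, and denote the set of these
surjections by $\Omega_l$. Let $e_1,\dots,e_l$ be the unit vectors, and let
\[
\Lambda:=\Big\{v\in\mathbb{Z}^l\Bigm|\sum_kv_k=0\Big\},\quad
|v|:=\frac12\sum_k|v_k|,\quad B(r):=\{v\in\Lambda\mid|v|\leq r\}.
\]
Every $v\in\Lambda$ is a sum of $|v|$ vectors of the form $e_i-e_k$, which we call
\textit{roots}. For distinct $x,y$, let
\begin{equation}\label{eq:d}
d_c(x,y):=\theta_c(x)-\theta_c(y)
=\sum_{S\subseteq X\setminus\{x,y\}}
\big(e_{c(S\cup\{x\})}-e_{c(S\cup\{y\})}\big)\in B(N/4).
\end{equation}
Given $R$, let $\nu_c(x,y)$ be $1$, $0$, or $-1$ according to whether $xP_cy$,
$xI_cy$, or $yP_cx$.

When $x$ and $y$ are being compared, an \textit{$x$-coalition} contains $x$ but
not $y$, a \textit{$y$-coalition} contains $y$ but not $x$, and the other
coalitions are \textit{nondiscriminating}. We call $c$ \textit{loose} for
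$\{x,y\}$ if some class contains both an $x$-coalition and a $y$-coalition, and
some class contains two nondiscriminating coalitions.

\begin{proposition}\label{prop:loose}
Let $R$ satisfy NT and SI, and fix $l$. There is an odd function
$\sigma:\Lambda\to\{-1,0,1\}$ such that $\nu_c(x,y)=\sigma(d_c(x,y))$ whenever
$c\in\Omega_l$ is loose for $\{x,y\}$.
\end{proposition}

\begin{proof}
Let $c$ be loose, $d:=d_c(x,y)$, and $Z:=\{k\mid d_k=0\}$. Split each class $k$
into $|d_k|$ \textit{unmatched} coalitions ($x$-coalitions if $d_k>0$, and
$y$-coalitions if $d_k<0$) and \textit{tokens}. A token is either one
nondiscriminating coalition or a pair of an $x$-coalition and a $y$-coalition.
The number of tokens of each kind depends only on $d$. By looseness, there is a
pair token, and there are more than $|Z|$ tokens. A placement of the tokens gives
an element of $\Omega_l$ exactly when each class in $Z$ has a token. We call such
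a placement admissible.

(A) \textit{Any two admissible placements are connected by slides.} For each
$k\in Z$, choose a token $t_k$ that lies in $k$ in the target placement. Move the
tokens $t_k$ to their classes one at a time, and freeze them there. The only
obstacle is that $t_k$ may be the only token of another class $j\in Z$. In that
case, first move into $j$ an unfrozen token that lies outside $Z$ or shares its
class with another token. Such a token exists, because there are more than $|Z|$
tokens, and frozen tokens lie in distinct classes of $Z$. Once all $t_k$ are
frozen, the other tokens can move freely.

(B) \textit{The $x$-coalitions can be permuted among their roles}, a role being an
unmatched position or a position in a pair token. Fix a pair token $\{S,T\}$ and
another $x$-coalition $S'$. The other tokens suffice to cover $Z$. Hence, by (A),
we can bring $\{S,T\}$ into the same class as $S'$. There, exchanging the roles of
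$S$ and $S'$ does not change the ranking. Exchanges with one fixed role generate
all permutations. The same holds for the $y$-coalitions.

By (A), (B), and SI, $\nu_c(x,y)$ is a function of $d_c(x,y)$ on loose rankings.
By NT, this function is the same for all ordered pairs. It is odd because
$\nu_c(y,x)=-\nu_c(x,y)$. Set it to zero at the remaining vectors.
\end{proof}

Given distinct $x,y,z$, the \textit{type} of a coalition $S$ is
$S\cap\{x,y,z\}$. Each type has $m:=N/8$ coalitions. Let $u_x$ be the sum of
$e_{c(S)}$ over type $\{x\}$ minus the sum over type $\{y,z\}$, and define
$u_y,u_z$ similarly. Then
\begin{equation}\label{eq:u}
u_x,u_y,u_z\in B(m),\qquad d_c(x,y)=u_x-u_y,
\end{equation}
and likewise for the other two pairs. We call an odd function
$\sigma:B(2m)\to\{-1,0,1\}$ \textit{orderly} if the relation
$u\trianglerighteq v\iff\sigma(u-v)\geq0$ is a weak order on $B(m)$.

\begin{proposition}\label{prop:orderly}
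(i) For any $l$ and any orderly $\sigma$, the formula
$\nu_c(x,y)=\sigma(d_c(x,y))$ defines weak orders on $X$ that satisfy NT and SI on
$\Omega_l$. (ii) If $n\geq4$ and $l\leq N/4$, every SRS satisfying NT and SI has
this form on $\Omega_l$.
\end{proposition}

\begin{proof}
Proof of (i): Transitivity follows from \eqref{eq:u}. NT holds by construction,
and slides preserve $d_c(x,y)$.

Proof of (ii): The coalitions of types $\emptyset$ and $\{x,y,z\}$ suffice to fill
all classes. Thus, every triple in $B(m)$ occurs as $(u_x,u_y,u_z)$, and it is
enough to prove that $\nu_c(x,y)$ depends only on $d:=d_c(x,y)$. NT and
transitivity then give an orderly $\sigma$.

There are $N/2>l$ nondiscriminating coalitions. Hence, if $|d|<2m$, then $c$ is
loose and Proposition \ref{prop:loose} applies. In particular, $d=0$ implies
$xI_cy$. Moreover, for any pair and any $c$, the positions of the
nondiscriminating coalitions are irrelevant. This follows from argument (A), with
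these coalitions as the only tokens and $Z$ as the set of classes containing no
other coalition.

If $|d|=2m$, then $d$ determines the numbers of $x$- and $y$-coalitions in each
class. By symmetry, it remains to show that permuting the $x$-coalitions is
irrelevant. Let $S,S'$ be $x$-coalitions, and let $z\notin\{x,y\}$ belong to both
or to neither.
\begin{itemize}
\item If $z$ belongs to neither, rearrange the nondiscriminating coalitions so
that $u_z=u_x$. Before and after exchanging $S$ and $S'$, we have $xI_cz$, and so
$\nu_c(x,y)=\nu_c(z,y)$. The latter is unaffected, because $S$ and $S'$ are
nondiscriminating for $\{z,y\}$.
\item If $z$ belongs to both, arrange $u_z=u_y$ and argue in the same way with
$\nu_c(x,y)=\nu_c(x,z)$.
\end{itemize}
As $n\geq4$, such a $z$ exists whenever $S$ and $S'$ differ in one individual.
These exchanges generate all permutations of the $x$-coalitions.
\end{proof}

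\section{Results}\label{section:results}

Proposition \ref{prop:orderly} (ii) relies on having enough spare coalitions to
fill every class. With many classes, this is impossible, and $\sigma$ is
constrained only on certain triples of long vectors. We therefore extract an
ordering of short vectors from their effect on typical long vectors.

\subsection{Preliminary lemmas}

The first lemma constructs scores. The sets $Q_j$ should be read as sets of
nonnegative vectors.

\begin{lemma}\label{lemma:scale}
Let $p=2^h$ for an integer $h\geq0$, let $1\leq a<b\leq l$, and let
$E:=e_a-e_b$. Suppose that $Q_0,\dots,Q_h\subseteq B(p)$ satisfy the following.
\begin{itemize}
\item[(a)] $Q_0\cup-Q_0=B(p)$, and $t(e_i-e_k)\in Q_0$ for $i\leq k$ and
$t=0,\dots,p$.
\item[(b)] If $v\in B(p)$ and $2v=v'+v''+\tau E$ with $v',v''\in Q_{j-1}$ and
$\tau\in\{0,1\}$, then $v\in Q_j$ $(1\leq j\leq h)$.
\end{itemize}
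Call a sum of $p$ vectors $e_k-e_b$ with $a\leq k\leq b$ a \emph{bundle}. There
is $\lambda\in[0,1]^l$ with $\lambda_a=1$ and $\lambda_b=0$ such that, for each
bundle $g$, there are integers $i,i'\in[0,p]$ within $1+h/2$ of $\ip{\lambda}{g}$
with $g-iE\in Q_h$ and $i'E-g\in Q_h$.
\end{lemma}

\begin{proof}
For a bundle $g$ and $0\leq i\leq p$, the vector $g-iE$ is a difference of two
sums of $p$ unit vectors, so it lies in $B(p)$. Write $g_k:=e_k-e_b$. Let
$q_a:=p$ and $q_b:=0$. For $a<k<b$, let $q_k$ be the largest
$q\in\{0,\dots,p\}$ with $pg_k-qE\in Q_0$; by (a), $q=0$ qualifies. For
$a\leq k\leq b$, condition (a) gives
\[
pg_k-q_kE\in Q_0,\qquad \min\{q_k+1,p\}E-pg_k\in Q_0 .
\]
Set $\lambda_k:=q_k/p$ for these $k$, and $\lambda_k:=0$ otherwise.

We prove by induction on $j$ that every vector
$g=2^{h-j}(g_{k_1}+\cdots+g_{k_{2^j}})$ has the required property, with $j$ in
place of $h$. The case $j=0$ is displayed above. For $j\geq1$, $g$ is the average
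of two vectors $g^1,g^2$ of level $j-1$, with integers $i_1,i_1'$ and $i_2,i_2'$.
Let $i:=\lfloor(i_1+i_2)/2\rfloor$. Then
\[
2(g-iE)=(g^1-i_1E)+(g^2-i_2E)+\tau E,\qquad\tau\in\{0,1\},
\]
so (b) gives $g-iE\in Q_j$. Similarly, $i'E-g\in Q_j$ for
$i':=\lceil(i_1'+i_2')/2\rceil$. Rounding adds at most $1/2$ to the error.
\end{proof}

In the rest of this subsection, $l\geq2$ and $c$ is uniformly distributed on
$\Omega_l$. This distribution is invariant under permutations of the coalitions
and of the classes. The distribution of $d_c(x,y)$ does not depend on $(x,y)$ and
is denoted by $\mu$. We use two classical results.
\begin{itemize}
\item Independent integer variables with log-concave distributions, conditioned
on their sum, are jointly stochastically nondecreasing in that sum \cite{Efron}.
By \cite{Strassen}, the conditional distributions for two consecutive sums can
therefore be coupled so that they differ by one unit in one coordinate.
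\item If $a_1,\dots,a_k\geq\beta>0$ and the signs are independent and uniform,
then $\sum_i\pm a_i$ lies in a given open interval of length $2\beta$ with
probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\leq k^{-1/2}$
\cite{Erdos}.
\end{itemize}

\begin{lemma}\label{lemma:concentration}
Let $f:\Omega_l\to\mathbb{R}$ satisfy
$|f(c)-f(c')|\leq|\{S\mid c(S)\neq c'(S)\}|$. For $t\geq0$, each of the events
$f\geq\Ex f+t$ and $f\leq\Ex f-t$ has probability at most $\exp(-t^2/(18N))$.
\end{lemma}

\begin{proof}
For $U\subseteq[l]$ with $|U|\leq L$, let $\phi_U$ be a uniformly random map
$[L]\to[l]$ whose range contains $U$. We claim that, for $k\in U$, the maps
$\phi_{U\setminus\{k\}}$ and $\phi_U$ can be coupled so that they differ in at
most one point.

The fiber sizes of $\phi_{U\setminus\{k\}}$ are distributed as independent
Poisson variables, those indexed by $U\setminus\{k\}$ being conditioned to be
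positive, given that their sum is $L$. Convolution preserves log-concavity.
Hence, the size $Y$ of fiber $k$ has a log-concave distribution $\psi$, supported
on $\{0,\dots,L-|U|+1\}$. The size $Y'$ of fiber $k$ of $\phi_U$ is distributed as
$Y$ given $Y\geq1$. Since $\psi(i+1)/\psi(i)$ is nonincreasing, $Y'-1$ is
stochastically at most $Y$, which is stochastically at most $Y'$. The quantile
coupling thus gives $Y'-Y\in\{0,1\}$. If $Y'=Y$, the two maps can be taken equal.
Otherwise, couple the other sizes so that only one fiber $j$ loses a point, and
move a uniformly chosen point from fiber $j$ to fiber $k$. This proves the claim.

Now reveal the values of $c$ one at a time. Let $U$ be the set of classes that
have not yet appeared, let $k,k'$ be two possible next values, and let $L$ values
remain after that. The remaining values are distributed as
$\phi_{U\setminus\{k\}}$ and $\phi_{U\setminus\{k'\}}$, respectively. If
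$L\geq|U|$, couple both with $\phi_U$. Otherwise, they are bijections onto
$U\setminus\{k\}$ and $U\setminus\{k'\}$, and can be coupled by replacing $k'$
with $k$. In either case, the two rankings differ in at most three coalitions.
The martingale of conditional expectations of $f$ therefore has $N$ increments
bounded by $3$, and Azuma's inequality \cite{Azuma} gives the result.
\end{proof}

Given the class sizes, $c$ is obtained by putting the coalitions into $N$
\textit{slots} through a uniformly random bijection. Fix $L$ disjoint ordered
pairs of slots and two families $\mathcal{A},\mathcal{B}\subseteq\coal$. The number
of pairs filled with a member of $\mathcal{A}\times\mathcal{B}$ has
\begin{equation}\label{eq:slots}
\text{mean }L\big(|\mathcal{A}||\mathcal{B}|/N^2+O(1/N)\big)
\quad\text{and variance }O(L),
\end{equation}
because the indicators of distinct pairs have covariance $O(1/N)$.

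\begin{lemma}\label{lemma:triangle}
For each $\varepsilon>0$, there is $\gamma\in(0,1)$ such that the following holds
for all sufficiently large $n$, all $2\leq l\leq(1-\varepsilon)N$, and all
distinct $x,y,z$.
\begin{itemize}
\item[(i)] $c$ is loose for $\{x,y\}$ with probability $1-O(1/N)$, where the
constant depends only on $\varepsilon$.
\item[(ii)] If $A,A'\subseteq\Lambda$ and $\mu(A),\mu(A')\geq e^{-\gamma N}$, there
are $d\in A$ and $d'\in A'$ with the following property. For all
$u,u'\in B(\gamma N)$, some $c'\in\Omega_l$ is loose for all three pairs in
$\{x,y,z\}$ and has $d_{c'}(x,y)=d+u$ and $d_{c'}(y,z)=d'+u'$.
\end{itemize}
\end{lemma}

\begin{proof}
Proof of (i): A \textit{couple} is an ordered pair of distinct coalitions in the
same class. Call $c$ \textit{rich} if it has pairwise disjoint couples, at least
$\varepsilon N/200$ of each of the three pairs of types
\[
(\{x\},\{y,z\}),\qquad(\{x,y\},\{z\}),\qquad(\emptyset,\emptyset).
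\]
One couple of each kind makes a ranking loose for all three pairs. For any class
sizes, there are at least $(N-l)/2\geq\varepsilon N/2$ disjoint pairs of slots
that lie within classes. By \eqref{eq:slots}, the expected number of each kind
among them is at least $\varepsilon N/128-O(1)$. By Chebyshev's inequality, $c$ is
rich with probability $1-O(1/N)$.

Proof of (ii): Choose $\gamma$ with $17\sqrt\gamma+\gamma\leq\varepsilon/1000$.
Let $f(c)$ be the distance from $d_c(x,y)$ to $A$, and let $f'(c)$ be the distance
from $d_c(y,z)$ to $A'$. As $f=0$ with probability at least $e^{-\gamma N}$, Lemma
\ref{lemma:concentration} gives $\Ex f\leq\sqrt{18\gamma}\,N$. By Markov's
inequality, $f>17\sqrt\gamma N$ with probability at most $1/4$. The same holds for
$f'$. Hence, there is a rich $c$ with $f(c),f'(c)\leq17\sqrt\gamma N$. Let
$d\in A$ and $d'\in A'$ attain these distances.

Given $u,u'$, we must add at most $\varepsilon N/1000$ prescribed roots to each of
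$d_c(x,y)$ and $d_c(y,z)$. Take an unused couple of the first kind, and move its
members to classes $i$ and $k$, respectively. This adds $e_i-e_k$ to $d_c(x,y)$
and leaves $d_c(y,z)$ unchanged. A couple of the second kind has the same effect
with the two vectors interchanged. After each such operation, move one member of
an unused couple of the third kind into the class that was left. No class becomes
empty, and at the end an unused couple of each kind remains.
\end{proof}

\begin{lemma}\label{lemma:smallball}
Let $K,M$ be positive integers with $K\leq l/2$ and $M\leq KN/l$. Suppose that
$w_k-w_{k'}\geq\beta>0$ whenever $k\leq K$ and $k'>l-K$. For $T\geq1$, the
probability that $|\ip{w}{d_c(x,y)}|\leq T\beta$ is $O(T/\sqrt M)$, with an
absolute constant.
\end{lemma}

\begin{proof}
For $S\neq S'$, let $\pi$ be the probability that $c(S)=c(S')$. Every surjection
$\coal\setminus\{S'\}\to[l]$ has $l$ extensions, and one of them has
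$c(S)=c(S')$. Thus, $\pi\leq1/l$. By the symmetry of the classes,
\[
\Pr\big(c(S),c(S')\leq K\big)=\pi\frac Kl+(1-\pi)\frac{K(K-1)}{l(l-1)}
\leq\frac{K^2}{l^2}.
\]
Hence, the number of coalitions in the first $K$ classes has variance at most its
mean $KN/l\geq M$. It is at least $M/2$ with probability $1-O(1/M)$, and the same
is true of the last $K$ classes.

Given such class sizes, fix $\lceil M/2\rceil$ disjoint pairs of slots, each with
one slot in the first $K$ classes and one in the last $K$. By \eqref{eq:slots},
with probability $1-O(1/M)$, at least $M/64$ of these pairs contain an
$x$-coalition and a $y$-coalition. Condition on everything except the order of
the two coalitions within each such pair. Then $\ip{w}{d_c(x,y)}$ is a constant
plus at least $M/64$ terms $\pm a_i$ with independent uniform signs and
$a_i\geq\beta$. Cover $[-T\beta,T\beta]$ by $O(T)$ open intervals of length
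$2\beta$ and apply \cite{Erdos}.
\end{proof}

\subsection{Main theorems}

\begin{theorem}\label{theorem:main}
Let $R$ be an SRS on $n\geq3$ individuals that satisfies NT and SI.
\begin{itemize}
\item[(i)] Let $\varepsilon>0$ and $l\leq(1-\varepsilon)2^n$. There is
$w\in\mathbb{R}^l$ such that $R_\succsim=R^w_\succsim$ for all but a fraction
$C_\varepsilon n^82^{-n/4}$ of the rankings with $l$ classes, where
$C_\varepsilon$ depends only on $\varepsilon$.
\item[(ii)] There is a scoring rule $R^w$ such that $R_\succsim=R^w_\succsim$ for
all but a fraction $Cn^82^{-n/4}$ of all $\succsim\in\mathcal{R}(\coal)$, where $C$
is an absolute constant.
\end{itemize}
\end{theorem}

\begin{proof}
Proof of (i): For $l=1$, NT gives total indifference. Let $l\geq2$. By enlarging
$C_\varepsilon$, we may assume that $n$ is large in terms of $\varepsilon$. All
implicit constants depend only on $\varepsilon$. Take $\sigma$ from Proposition
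\ref{prop:loose} and $\gamma$ from Lemma \ref{lemma:triangle}, and set
\[
\eta:=e^{-\gamma N},\quad r:=\Big\lfloor\frac{\gamma N}{4n}\Big\rfloor,\quad
M:=\Big\lfloor\frac{\sqrt N}{n^5}\Big\rfloor,\quad
K:=\Big\lceil\frac{Ml}{N}\Big\rceil,\quad
\rho:=\Big\lfloor\frac{r}{8K}\Big\rfloor .
\]
Let $p=2^h$ be the largest power of two not exceeding $r/(16n)$, and let
$J:=N/(4p)$. Then $J$ is an integer with $J=O(n^2)$, and $h\leq n-2$. Also,
$K\leq\min\{M,l/2\}$, so $\rho$ is at least a positive constant times
$n^4\sqrt N$. In particular,
\begin{equation}\label{eq:rho}
6nJ\sqrt N\leq\rho\leq r/2 .
\end{equation}

\smallskip\noindent
\textit{Step 1: Each short vector has a direction.} For $v\in B(r)$, let
\begin{align*}
A_v&:=\{d\in\Lambda\mid\sigma(d+u)<\sigma(d+u+v)
\text{ for some $u$ with }u,u+v\in B(r)\},\\
W_v&:=\{d\in\Lambda\mid\sigma(d+u)\leq0\leq\sigma(d+u+v)
\text{ for some $u$ with }u,u+v\in B(r)\}.
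\end{align*}
Note that $A_v\subseteq W_v$. We claim that
\begin{equation}\label{eq:conflict}
\mu(A_v)\geq\eta\quad\Longrightarrow\quad\mu(W_{-v})<\eta .
\end{equation}
Otherwise, apply Lemma \ref{lemma:triangle} (ii) to obtain $d\in A_v$ and
$d'\in W_{-v}$, with witnesses $u$ and $u'$. Consider the two rankings that the
lemma provides for $(u,u')$ and for $(u+v,u'-v)$. Both have the same vector
$d+d'+u+u'$ for $(x,z)$, so they rank $x$ and $z$ in the same way. In the first,
$zRyRx$, and in the second, $xRyRz$. Since $\sigma(d+u)<\sigma(d+u+v)$, the
comparison of $x$ and $y$ is strict in at least one of them. This contradicts
transitivity and proves \eqref{eq:conflict}.

Let $\pos:=\{v\in B(r)\mid\mu(A_{-v})<\eta\}$. By \eqref{eq:conflict},
$\pos\cup-\pos=B(r)$. Let $G$ be obtained from $\Lambda$ by removing all those
sets $A_v$ and $W_v$ whose measure is less than $\eta$. Since
$|B(r)|\leq l^{2r}\leq e^{\gamma N/2}$,
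\begin{equation}\label{eq:G}
\mu(G)\geq1-2e^{-\gamma N/2}.
\end{equation}
Let $Q(t)$ be the set of sums of finite sequences in $\pos$ whose partial sums all
lie in $B(t)$. Then $0\in Q(t)\subseteq B(t)$, $\pos\cap B(t)\subseteq Q(t)$, and
$Q(t)+Q(t')\subseteq Q(t+t')$. For every $d\in G$, we have
\begin{align}
u\in B(r/2),\ v\in Q(r/2)&\ \Longrightarrow\
\sigma(d+u)\leq\sigma(d+u+v),\label{eq:weak}\\
v\in B(r),\ -v\notin\pos,\ \sigma(d)\geq0&\ \Longrightarrow\
\sigma(d+v)=1.\label{eq:strict}
\end{align}
Indeed, $d\notin A_{-v'}$ for each $v'\in\pos$, which gives \eqref{eq:weak} one
summand at a time. If $-v\notin\pos$, then $d\notin W_{-v}$ by
\eqref{eq:conflict}, which gives \eqref{eq:strict}.

\smallskip\noindent
\textit{Step 2: The scores.} Every tournament has a Hamiltonian path. Hence, we
can renumber the classes so that $e_k-e_{k+1}\in\pos$ for all $k<l$. Then
$e_i-e_k\in Q(1)$ for $i\leq k$. Let
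\[
a:=K,\quad b:=l+1-K,\quad E:=e_a-e_b,\quad
H:=\{1,\dots,a\}\cup\{b,\dots,l\},
\]
and let $\Lambda_H$ consist of the vectors of $\Lambda$ supported in $H$.

We first treat the classes in $H$. Let $\mathcal{C}$ be the convex cone generated
by the finite set $V:=Q(\rho)\cap\Lambda_H$. Choose $\alpha\in\mathbb{R}^H$ in the
relative interior of its dual cone. Thus, for $v\in\mathcal{C}$, we have
$\ip{\alpha}{v}\geq0$, with equality only if $-v\in\mathcal{C}$. In particular,
$\alpha$ is nonincreasing on $H$, and $\beta:=\alpha_a-\alpha_b\geq0$. For
$v\in\Lambda_H\cap B(\rho)$, we claim that
\begin{equation}\label{eq:head}
\ip{\alpha}{v}>0\Longrightarrow-v\notin\pos,\qquad
\ip{\alpha}{v}\geq0\Longrightarrow v\in Q(r/2).
\end{equation}
The first implication holds because $-v\in\pos$ would give $-v\in V$. The second
is clear if $v\in\pos$. Otherwise, $-v\in V$, so $\ip{\alpha}{v}=0$ and
$v\in\mathcal{C}$. By Carath\'eodory's theorem, $v$ is a nonnegative rational
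combination of at most $2K-1$ members of $V$. Clearing denominators and adding
copies of $-v$, we obtain $v=\sum_im_iv_i$ with at most $2K$ vectors $v_i\in V$
and positive integers $m_i$. List the summands by scheduling the $j$-th copy of
$v_i$ at time $j/m_i$. Each partial sum has the form $tv-\sum_i\xi_iv_i$ with
$t,\xi_i\in[0,1]$, so it lies in $B((2K+1)\rho)$. Expanding each $v_i$ into
members of $\pos$ gives $v\in Q((2K+2)\rho)\subseteq Q(r/2)$. This proves
\eqref{eq:head}.

For the other classes, we use Lemma \ref{lemma:scale} with
$Q_j:=Q((2j+1)p)\cap B(p)$. Condition (a) follows from $\pos\cup-\pos=B(r)$ and
the numbering of the classes. In (b), there is nothing to prove if $v\in\pos$.
Otherwise, $-v\in\pos$, and we write $v=(-v)+v'+v''+\tau E$. Expanding these
summands in this order gives partial sums of norm at most $2p+(2j-1)p$. Hence, (b)
holds. Let $\lambda$ be given by the lemma, and define
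\[
w_k:=\alpha_k\quad(k\in H),\qquad w_k:=\alpha_b+\beta\lambda_k\quad(k\notin H).
\]

\smallskip\noindent
\textit{Step 3: A path from $-d$ to $d$.} Fix an ordered pair $(x,y)$, let $c$ be
uniform on $\Omega_l$, and let $d:=d_c(x,y)$. Divide the $N/4$ terms in
\eqref{eq:d} into $J$ fixed blocks of $p$ terms, with sums $D_1,\dots,D_J$. Let
\[
d^j:=D_1+\cdots+D_j-D_{j+1}-\cdots-D_J\qquad(0\leq j\leq J).
\]
Then $d^0=-d$ and $d^J=d$. Each $d^j$ has distribution $\mu$, because it is the
difference vector after exchanging $S\cup\{x\}$ and $S\cup\{y\}$ for all $S$ in
the last $J-j$ blocks.

Write $e_k=e_k+(e_b-e_b)$ for $k\in H$, and $e_k=e_b+(e_k-e_b)$ for $k\notin H$.
Collecting the first and second parts gives $D_j=D_j^H+g_j-g_j'$, where
$D_j^H\in\Lambda_H$ and $g_j,g_j'$ are bundles. With
$t_j:=\ip{\lambda}{g_j-g_j'}$, we have
$\ip{w}{D_j}=\ip{\alpha}{D_j^H}+\beta t_j$. Apply Lemma \ref{lemma:scale} to $g_j$
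from below and to $g_j'$ from above. As $Q_h\subseteq Q(2np)$ and $2+h\leq n$, we
obtain an integer $i_j$ with $|i_j-t_j|\leq n$ such that
$v_j:=D_j^H+i_jE\in\Lambda_H$ satisfies
\begin{equation}\label{eq:replace}
D_j-v_j\in Q(4np),\qquad\ip{\alpha}{v_j}\geq\ip{w}{D_j}-n\beta .
\end{equation}

We next show that $v_j$ is usually short. Exchanging $S\cup\{x\}$ and $S\cup\{y\}$
preserves the distribution of $c$ and reverses the sign of only the term of $S$.
Thus, different terms are orthogonal. It follows that $\Ex t_j^2\leq p\leq N$.
Similarly, for $k\in H\setminus\{b\}$, the $k$-th coordinate of $D_j^H$ has second
moment at most $\Ex|\Sigma_k|=N/l$. The coordinates sum to zero, so
\[
\Ex|D_j^H|\leq2K\sqrt{N/l}\leq2M\sqrt{l/N}+2\sqrt{N/l}\leq4\sqrt N .
\]
Lemma \ref{lemma:concentration} applies to $(|D_j^H|+|t_j|)/2$. Hence, except with
probability $e^{-n^2/18}$,
\[
|v_j|\leq|D_j^H|+|t_j|+n\leq(5+2n)\sqrt N+n\leq3n\sqrt N .
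\]
Together with \eqref{eq:G} and Lemma \ref{lemma:triangle} (i), this shows that the
following event $\mathcal{E}_{xy}$ has probability $1-O(1/N)$: $c$ is loose for
$\{x,y\}$, every $d^j$ is in $G$, and every $|v_j|$ is at most $3n\sqrt N$.

Assume $\mathcal{E}_{xy}$, and let $U_j:=2(v_{j+1}+\cdots+v_J)$, with $U_J:=0$. By
\eqref{eq:rho}, $U_j\in\Lambda_H\cap B(\rho)$. We have
\[
d^j+U_j=d^{j-1}+U_{j-1}+2(D_j-v_j),\qquad
2(D_j-v_j)\in Q(8np)\subseteq Q(r/2).
\]
Applying \eqref{eq:weak} at $d^0,\dots,d^{J-1}$, and summing the inequalities in
\eqref{eq:replace}, we obtain
\begin{equation}\label{eq:chain}
\sigma(-d+U_0)\leq\sigma(d),\qquad
\ip{\alpha}{U_0}\geq2\big(\ip{w}{d}-nJ\beta\big).
\end{equation}
Suppose that $\ip{w}{d}\geq nJ\beta$. Then \eqref{eq:weak}, \eqref{eq:head}, and
\eqref{eq:chain} give $\sigma(-d)\leq\sigma(-d+U_0)\leq\sigma(d)$. Since $\sigma$
is odd, $\sigma(d)\geq0$. Suppose further that $\ip{w}{d}>nJ\beta$. Then
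$-U_0\notin\pos$ by \eqref{eq:head}. If $\sigma(d)=0$, then \eqref{eq:strict} at
$-d$ gives $\sigma(-d+U_0)=1$, contrary to \eqref{eq:chain}. Thus, on
$\mathcal{E}_{xy}$,
\begin{equation}\label{eq:final}
\ip{w}{d}\geq nJ\beta\Longrightarrow xR_cy,\qquad
\ip{w}{d}>nJ\beta\Longrightarrow xP_cy .
\end{equation}

\smallskip\noindent
\textit{Step 4: Counting the exceptions.} With probability $1-O(n^2/N)$, the event
$\mathcal{E}_{xy}$ holds for all ordered pairs. If $\beta=0$, then
\eqref{eq:final} gives $R_c=R^w_c$ in this case. If $\beta>0$, it gives
$R_c=R^w_c$ unless $|\ip{w}{d_c(x,y)}|\leq nJ\beta$ for some pair. Lemma
\ref{lemma:smallball} applies, because $\alpha$ is nonincreasing on $H$. It bounds
the probability of this last event by $O(n^2\cdot nJ/\sqrt M)=O(n^8N^{-1/4})$.

\medskip
Proof of (ii): Apply (i) with $\varepsilon=1/20$ for each $l\leq19N/20$, and choose
the other scores arbitrarily. It remains to count the rankings with more classes.
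A ranking with $N-j$ classes can be described by listing the coalitions and
marking $j$ of the gaps as ties. Hence, their number is at most
\[
N!\sum_{j\leq N/20}\binom Nj\leq N!\,(20e)^{N/20}\leq N!\,(1.23)^N .
\]
On the other hand, there are $N!\,a_N$ rankings in which all classes have size one
or two, where $a_0=a_1=1$ and $a_k=a_{k-1}+a_{k-2}/2$. By induction,
$a_N\geq(4/3)^{N-1}$. The rankings with more than $19N/20$ classes therefore form a
fraction $O((0.93)^N)$ of all rankings.
\end{proof}

Theorem \ref{theorem:main} is informative only for large $n$. When the number of
classes is smaller, the same construction of scores gives an explicit bound at
every ranking. Note that score gaps can be as large as $2^{n-2}$ below.

\begin{theorem}\label{theorem:margin}
Let $n\geq4$ and $2\leq l\leq2^{n-2}$, and let $R$ satisfy NT and SI. Either $R$
gives total indifference at every ranking with $l$ classes, or there is
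$w\in\mathbb{R}^l$ with $\min_kw_k=0$ and $\max_kw_k=1$ such that, at every such
ranking and for all $x,y$,
\[
s^w_\succsim(x)-s^w_\succsim(y)\geq4n\quad\Longrightarrow\quad xP_\succsim y .
\]
\end{theorem}

\begin{proof}
Take $\sigma$ and $\trianglerighteq$ from Proposition \ref{prop:orderly} (ii), and
let $\pos:=\{v\in B(m)\mid\sigma(v)\geq0\}$. If $v,v'\in\pos$ and $v+v'\in B(m)$,
then $v+v'\trianglerighteq v\trianglerighteq0$, so $v+v'\in\pos$. Renumber the
classes so that $e_1-e_l\trianglerighteq\cdots\trianglerighteq e_l-e_l$, and let
$E:=e_1-e_l$. If $\sigma(E)=0$, then $\sigma$ vanishes on all roots. In that case,
all elements of $B(m)$ are indifferent, and so are all individuals by
\eqref{eq:u}. Assume that $\sigma(E)=1$. Then the vectors $iE$ with $|i|\leq m$ are
strictly increasing in $i$.

Apply Lemma \ref{lemma:scale} with $a=1$, $b=l$, $p=m/2$, $h=n-4$, and
$Q_j=\pos\cap B(p)$ for all $j$. Condition (a) follows from the closure property
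above. For (b), suppose that $-v\in\pos$. Then $v'-v$, $v'-v+v''=v-\tau E$, and
$v$ lie in $B(m)$, so they belong to $\pos$ in turn. Let $w:=\lambda$.

Take $z\notin\{x,y\}$. The vector $u_x$ in \eqref{eq:u} has the form
$g_1+g_2-g_3-g_4$ for four bundles. Replace $g_1,g_2$ by their lower
approximations and $g_3,g_4$ by their upper approximations from the lemma, one at
a time. These approximations are bundles too, so all intermediate vectors lie in
$B(m)$. Hence, $u_x\trianglerighteq iE$ for an integer
$i\geq\ip{w}{u_x}-2(n-2)$ with $|i|\leq m$. Similarly,
$i'E\trianglerighteq u_y$ for an integer $i'\leq\ip{w}{u_y}+2(n-2)$ with
$|i'|\leq m$. If $\ip{w}{u_x-u_y}\geq4n$, then $i>i'$, and so $xP_\succsim y$.
\end{proof}

The last theorem shows that the exceptional rankings in Theorem
\ref{theorem:main} cannot be removed.

\begin{theorem}\label{theorem:exact}
(i) If $n\geq4$ and $l\leq3$, every SRS satisfying NT and SI coincides with a
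scoring rule on the rankings with $l$ classes. (ii) If $n\geq5$ and
$4\leq l\leq2^{n-1}$, some SRS satisfying NT and SI coincides with no scoring rule
on the rankings with $l$ classes.
\end{theorem}

\begin{proof}
Proof of (i): Take $\sigma$ from Proposition \ref{prop:orderly} (ii). Suppose that
$|v|+|v'|\leq2m$. Then $0$, $v$, and $v+v'$ lie on a path of at most $2m$ root
steps, and hence within distance $m$ of a middle point of that path. By
transitivity on $B(m)$,
\begin{equation}\label{eq:add}
\sigma(v),\sigma(v')\geq0\ \Longrightarrow\
\sigma(v+v')=\max\{\sigma(v),\sigma(v')\}.
\end{equation}
The analogous statement holds for nonpositive signs. In particular, positive
multiples of a vector have the same sign, which settles $l\leq2$.

For $l=3$, renumber the classes so that $v:=e_1-e_2$ and $v':=e_2-e_3$ have
nonnegative signs. Up to sign, each vector of $B(2m)$ is $iv+j(v+v')$,
$iv'+j(v+v')$, or $iv-jv'$, with integers $i,j\geq0$ and $i+j\leq2m$. If
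$\sigma(v)=0$ or $\sigma(v')=0$, then \eqref{eq:add} shows that $\sigma$ is the
sign of the linear function with values $\sigma(v)$ and $\sigma(v')$ at $v$ and
$v'$.

Otherwise, nonzero vectors of the first two forms are positive. List the vectors
$iv-jv'$ with coprime $i,j$ in increasing order of $j/(i+j)$. These fractions form
a Farey sequence, so the list arises from $(v,-v')$ by repeatedly inserting the
sum of two neighbors. By \eqref{eq:add}, at each stage the signs consist of $1$'s,
followed by at most one $0$, followed by $-1$'s. Choose $w$ with
$\ip{w}{v},\ip{w}{v'}>0$ whose kernel passes through the vector of sign $0$, if
there is one, and strictly between the two groups otherwise. Then $\sigma$ is the
sign of $\ip{w}{\cdot}$.

Proof of (ii): Let $q:=2m$, which is a power of two with $q\geq8$. Let
\begin{gather*}
z_1:=(q-3)e_1+3e_4,\qquad z_2:=(q-1)e_2+e_4,\qquad z_3:=qe_3,\\
w:=\Big(\frac1{q-3},\frac1{q-1},\frac1q,0,w_5,\dots,w_l\Big),
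\end{gather*}
where $1,w_5,\dots,w_l$ are linearly independent over $\mathbb{Q}$. Suppose that
$v\in B(q)$ and $\ip{w}{v}=0$. Then $v$ is supported in $[4]$, and a dimension
count gives $v=\sum_i\kappa_iz_i$ with $\sum_i\kappa_i=0$. The numbers
$\kappa_1(q-3)$, $\kappa_2(q-1)$, and $\kappa_3q$ are integers, and $q-3,q-1,q$ are
pairwise coprime. Hence, the $\kappa_i$ are integers. Since
$|\kappa_i|\leq q/(q-3)<2$, we have $v=z_i-z_j$ for some $i,j$.

Let $\sigma$ be the sign of $\ip{w}{\cdot}$ on $B(q)$, except that
\[
\sigma(z_1-z_2)=\sigma(z_2-z_3)=\sigma(z_3-z_1)=1
\]
and $\sigma=-1$ at the negatives of these vectors. To show that $\sigma$ is
orderly, it suffices to show that no three points of $B(m)$ have the same value of
$\ip{w}{\cdot}$. Three such points would form a translate of $\{z_1,z_2,z_3\}$ or
of its negative. Thus, some $t$ would satisfy $z_i-t\in B(m)$ for all $i$. This
gives $t_2\geq m-1$ and $t_3\geq m$, so $|z_1-t|\geq t_2+t_3>m$, a contradiction.

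Use Proposition \ref{prop:orderly} (i) on $\Omega_l$, and use lex-cel elsewhere.
As $l\leq N/2$, the nondiscriminating coalitions can fill all classes, so every
vector of $B(q)$ occurs as $d_c(x,y)$. The three displayed vectors sum to zero.
Therefore, no scoring rule makes all three positive.
\end{proof}

\subsection{The assumptions of Theorem \ref{theorem:main}: a review}

None of the assumptions of Theorem \ref{theorem:main} (i) can simply be omitted.
\begin{itemize}
\item On NT. The SRS that always returns a fixed linear order satisfies SI.
Exchanging the names of two individuals shows that it differs from any scoring
rule on at least half of $\Omega_l$.

\item On SI. The \textit{singleton rule}, defined by
$xR_\succsim y\iff\{x\}\succsim\{y\}$, satisfies NT. Let $l\geq2$. The coalitions
$\{x\}$ and $\{y\}$ lie in different classes in at least half of $\Omega_l$, as in
the proof of Lemma \ref{lemma:smallball}. By exchanging them, we see that in at
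least a quarter of $\Omega_l$ their comparison differs from that of $\{x,z\}$ and
$\{y,z\}$. At these rankings, exchanging $\{x\}$ with $\{x,z\}$ and $\{y\}$ with
$\{y,z\}$ changes $\nu_c(x,y)$ but preserves $d_c(x,y)$. Hence, the singleton rule
differs from any scoring rule on at least $1/8$ of $\Omega_l$.

\item On the number of classes. SI imposes nothing on linear orders, because a
class with one coalition has no nonempty proper subfamily. The SRS that uses the
singleton rule on linear orders and lex-cel elsewhere satisfies NT and SI. Thus,
the conclusion fails for $l=2^n$.
\end{itemize}

\section{Conclusion}\label{section:conclusion}

We have shown that NT and SI characterize the scoring rules up to a fraction of
coalitional rankings that vanishes exponentially in the number of individuals
(Theorem \ref{theorem:main}). In this sense, the additive form shared by lex-cel,
plurality, and the Borda rule already follows from these two axioms, and further
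axioms serve to choose the scores. For $n\geq5$, exact equality can fail once
there are four classes (Theorem \ref{theorem:exact}). We do not know the optimal
rate in Theorem \ref{theorem:main}, or whether the margin $4n$ in Theorem
\ref{theorem:margin} can be replaced by a constant.

\end{document}
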